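\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsthm, amsmath, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{definition*}{Definition}
\newtheorem*{example*}{Example}
\newtheorem*{remark*}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Pm}{\mathcal{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\inter}{\operatorname{int}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}
\newcommand{\step}[1]{\smallskip\noindent\textit{#1}}

\title{Comeager Success: How Far Topological Standards of Consistency Extend in Total Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Lin (2026) grades tests by the topological size of the set on which they converge to the truth, working with finite-precision tests and the weak topology. This paper asks how far his results extend when all Borel procedures are admitted and size is measured in total variation. No estimator is consistent in total variation at every distribution on the line (Devroye \& Gy\"orfi 1990). I show that, nevertheless, every convex analytic model on a Polish space, dominated or not, has an estimator that is consistent in total variation on a comeager set. For convex analytic hypotheses whose union is a Baire space, both of Lin's characterization theorems carry over, except for the clause on almost everywhere consistency in each hypothesis, which I refute. Finally, I locate the limit of comeager consistency in the Borel hierarchy of the weak topology. In distribution-free testing on $\mathbb{R}^d$, Borel tests achieve it for every $\bDelta^0_4$ hypothesis, but not for every $\bPi^0_4$ hypothesis. On Polish data spaces that are not $\sigma$-compact, the limit is exactly one level lower.
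\end{abstract}

\section{Introduction}

How much are we asking of an inference procedure when we ask that it converge to the truth at ``almost all'' probability measures? Lin (2026) gives the question a precise form. He defines a hierarchy of standards below pointwise consistency, in terms of Baire category, and determines when they can be met. If each of two hypotheses is dense in their union, a test that succeeds densely in both succeeds only on a meager set. If instead the hypotheses are nowhere intertwined, some test succeeds almost everywhere in each.

These results rest on two choices that fit together: tests have open acceptance regions, and measures carry the weak topology. There is a second natural pair of choices. We may admit every Borel test and use the total variation metric, in which the acceptance probabilities of every test are continuous. This is the metric with which Lin and Zhang (2020) define almost everywhere convergence in causal discovery, and in which Boeken, Forr\'e and Mooij (2026) prove that faithfulness is typical.

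Lin's impossibility argument survives this change at once. His positive results are another matter. Their proofs use countable dense sets and the fact that disjoint open sets can be consistently distinguished. In total variation, an undominated model has no countable dense set, and disjoint open sets may be indistinguishable. The underlying difficulty was identified by Devroye and Gy\"orfi (1990): no estimator converges in total variation at every distribution on the line. Barron, Gy\"orfi and van der Meulen (1992) obtain convergence when the atomless part of the distribution is dominated by a known measure, but such distributions form a nowhere dense set. One might therefore expect success in total variation to be meager.

The opposite is true. Every convex analytic model, including the set of all probability measures, has an estimator that converges in total variation on a set that is comeager in that metric (Theorem 1, in Section 3). On $[0,1]$ the reason is easy to state. Fix a Borel map $x\mapsto\sigma_x$ from $[0,1]$ onto the set of all distributions, and read each observation $x$ as a proposal that the truth is close to $\sigma_x$. Adding a tiny atom at $x$ to $\sigma_x$ produces a distribution that eventually makes a good proposal about itself, and this property survives small perturbations. Bad proposals can be weeded out with fresh data. A general convex model may have no atoms, and the main work is to show that it is either dominated or able to transmit a real number in one observation.

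The same device settles what becomes of Lin's two characterization theorems for convex analytic hypotheses whose union is a Baire space. All the equivalences survive except the one involving his highest standard (Theorem 2), and that one fails for the problem of testing singularity (Theorem 3; both in Section 4). Section 5 shows that convexity cannot simply be dropped, and that Theorem 1 becomes false if ``comeager'' is strengthened to ``almost everywhere'' or is read in the weak topology.

Section 6 gives a sharp lower bound. Boeken, Skapinakis, Genin and Mooij (2026), building on Dembo and Peres (1994) and Genin and Kelly (2017), show that a finite-precision test can be pointwise consistent exactly when the hypotheses are $\bDelta^0_2$ in the weak topology. In distribution-free problems on $[0,1]$, lowering the standard to comeager consistency does not get finite-precision tests through the next Borel class. Borel tests go exactly two levels further (Theorem 4).

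Several ingredients have precedents. The weeding step is the minimum distance method of Yatracos (1985). Self-describing objects are an old source of examples in inductive inference (Blum \& Blum 1975), and Ben-David, Bie, Kamath and Lechner (2023) construct classes of distributions that are identified by rare atoms. In those works the class is designed to describe itself, whereas here self-description turns out to be typical of a model given in advance. Lemma 1 is close to a theorem of Burgess and Mauldin (1981) on orthogonal measures. Sutherland (2026) applies category arguments to arbitrary measurable tests, in a dominated setting and with a negative conclusion. I know of no earlier result giving comeager consistency in total variation on the space of all distributions on the line.

\section{Definitions}

The data $X_1,X_2,\ldots$ are IID in a Polish space $\X$. Write $\Pm(\X)$ for the set of Borel probability measures on $\X$, and
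\[
d(P,Q)=\sup_A|P(A)-Q(A)|,\qquad B(Q,r)=\{P: d(P,Q)<r\}.
\]
Two topologies are in play, and I use the following convention.
\begin{itemize}
\item For sets of measures, the unqualified words \emph{open, closed, dense, $G_\delta$, meager, separable} and \emph{Baire} refer to the total variation metric $d$.
\item The words \emph{Borel} and \emph{analytic}, and the classes $\bSigma^0_k,\bPi^0_k,\bDelta^0_k$, refer to the weak topology, which is Polish.
\end{itemize}
Thus $\bPi^0_1$ consists of the weakly closed sets, $\bSigma^0_{k+1}$ of the countable unions of $\bPi^0_k$ sets, and $\bPi^0_{k+1}$ of their complements, while $\bDelta^0_k=\bSigma^0_k\cap\bPi^0_k$. A nonempty set is analytic iff it is a weakly continuous image of $\N^\N$. Every Borel set is analytic. Facts of descriptive set theory used without proof can be found in Kechris (1995). The metric $d$ is complete, and it is jointly lower semicontinuous in the weak topology, hence Borel.

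A \emph{model} is a nonempty subset of $\Pm(\X)$. An \emph{estimator} is a sequence of Borel maps $\hat P_n:\X^n\to\Pm(\X)$. It is \emph{consistent} at $P$ iff $d(\hat P_n,P)\to0$ in probability under $P$.

A \emph{testing problem} is a pair of disjoint models $H_0,H_1$, and a \emph{test} is a sequence of Borel maps $\varphi_n:\X^n\to\{0,1,\texttt{?}\}$. A test has \emph{finite precision} iff the sets $\{\varphi_n=0\}$ and $\{\varphi_n=1\}$ are all open. It is \emph{consistent} at $P\in H_i$ iff $P^n\{\varphi_n=i\}\to1$. Here are Lin's standards, now read in total variation. A test is
\begin{itemize}
\item \emph{almost everywhere consistent in each hypothesis} iff, for each $i$, its failures in $H_i$ are nowhere dense in $H_i$;
\item \emph{almost everywhere consistent} iff its failures are nowhere dense in $H_0\cup H_1$;
\item \emph{comeagerly} (or \emph{nonmeagerly}) \emph{consistent} iff its successes are comeager (or nonmeager) in $H_0\cup H_1$;
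\item \emph{densely consistent in $H_i$} iff its successes in $H_i$ are dense in $H_i$.
\end{itemize}
The hypotheses are \emph{intertwined} in a nonempty open subset $O$ of $H_0\cup H_1$ iff both are dense in $O$. They are \emph{nowhere intertwined} iff there is no such $O$, which means that $\inter H_0\cup\inter H_1$ is dense in $H_0\cup H_1$ (Lin 2026, Proposition 1). They are \emph{everywhere intertwined} iff both are dense in $H_0\cup H_1$, which means that both interiors are empty. Interiors are taken in $H_0\cup H_1$.

For a test $\varphi$, put
\begin{equation}\label{eq:W}
W_{i,N}=\{P: P^n\{\varphi_n=i\}\ge 2/3\text{ for all }n\ge N\}.
\end{equation}
These sets are Borel, and they are closed because $d(P^n,Q^n)\le n\,d(P,Q)$. If $\varphi$ is consistent at $P\in H_i$, then $P$ lies in some $W_{i,N}$ and in no $W_{1-i,N}$.

\section{The Main Possibility Result}

\begin{theorem}
For every convex analytic model $M$, there are an estimator with values in $M$ and a dense $G_\delta$ subset $G$ of $M$ such that $d(\hat P_n,P)\to0$ almost surely for every $P\in G$. In particular, the estimator is consistent on a comeager subset of $M$.
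\end{theorem}

\begin{remark*}
Lin warns that a comeager set need not be large outside Baire spaces. Here $G$ is dense in any case. Moreover, every closed model is complete, and so is a Baire space.
\end{remark*}

\begin{example*}
The following models are convex, Borel, closed and undominated: all distributions on $\mathbb{R}^d$; the atomless ones; the singular ones; and the distributions on $[0,1]^2$ with uniform marginals.
\end{example*}

The proof uses a substitute for separability.

\begin{definition*}
A \emph{codebook} for a model $M$ is a sequence of Borel maps $c_j:\X\to M$. A measure $P$ \emph{names} $Q$ iff $P\{x:c_j(x)=Q\}>0$ for some $j$. The model is \emph{legible} iff it has a codebook for which the members of $M$ that name themselves are dense in $M$.
\end{definition*}

For fixed $Q$, the set of measures that name $Q$ is open. This is where total variation matters. The next lemma supplies codebooks.

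\begin{lemma}[The Channel Lemma]
Let $M$ be analytic and not separable. Then there are $\delta>0$, a Borel map $t\mapsto\pi_t$ from $\{0,1\}^\N$ into $M$, and a Borel map $\tau:\X\to\{0,1\}^\N$ such that $\pi_t\{\tau=t\}\ge\delta$ for every $t$.
\end{lemma}

\begin{proof}
\step{Step 1: extract singular parts.} There is $\delta>0$ such that, for every $\mu\in\Pm(\X)$, some $P\in M$ has a $\mu$-singular part of mass at least $\delta$. Otherwise, take a counterexample $\mu_m$ for each $\delta=1/m$. Then $\mu=\sum_m2^{-m}\mu_m$ dominates $M$, and $M$ is separable because $L^1(\mu)$ is.

The set $\{(P,R)\in M\times\Pm(\X):\delta R\le P\}$ is analytic, so it is the range of a weakly continuous map $\alpha\mapsto(P_\alpha,R_\alpha)$ on $\N^\N$. Call $E\subseteq\N^\N$ \emph{rich} iff, for every $\mu\in\Pm(\X)$, some $\alpha\in E$ has $R_\alpha\perp\mu$. Normalizing singular parts shows that $\N^\N$ is rich. A countable union of sets that are not rich is not rich, since we can mix the witnessing measures. Remove from $\N^\N$ all basic open sets that are not rich. What remains is a nonempty closed set $Y$, every nonempty relatively open subset of which is rich.

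\step{Step 2: build a tree.} Fix a complete metric on $Y$, and let $V_\varnothing=Y$. For binary strings $s$ of length $n\ge1$, we construct nonempty open sets $V_s\subseteq Y$ and open sets $U_s\subseteq\X$ with the following properties, where $s^-$ is $s$ without its last digit:
\begin{itemize}
\item $\overline{V_s}\subseteq V_{s^-}$, and $V_s$ has diameter at most $2^{-n}$;
\item the sets $U_s$ with $s$ of length $n$ are pairwise disjoint;
\item $R_\alpha(U_s)>1-2^{-n}$ for all $\alpha\in V_s$.
\end{itemize}
Go through the strings of length $n$ in turn. By richness, choose $\alpha_s\in V_{s^-}$ so that $R_{\alpha_s}$ is singular to the measures already chosen at this level. These $2^n$ measures are pairwise singular, so they give mass greater than $1-2^{-n}$ to pairwise disjoint compact sets. Let the $U_s$ be disjoint open neighborhoods of those sets. By the Portmanteau theorem, $\alpha\mapsto R_\alpha(U_s)$ is lower semicontinuous. So a small enough neighborhood of $\alpha_s$ serves as $V_s$.

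\step{Step 3: decode.} For $t\in\{0,1\}^\N$, let $\alpha(t)$ be the unique point of $\bigcap_nV_{t|n}$. It depends continuously on $t$. Put $\pi_t=P_{\alpha(t)}$. If $x\in U_s$ with $s$ of length $n$, let $\tau_n(x)$ be $s$ followed by zeros. If there is no such $s$, let it be the zero sequence. Let $\tau=\lim_n\tau_n$ where the limit exists, and let $\tau$ be the zero sequence elsewhere. By the Borel--Cantelli lemma, $R_{\alpha(t)}$-almost every $x$ lies in $U_{t|n}$ for all large $n$, and then $\tau(x)=t$. Since $\pi_t\ge\delta R_{\alpha(t)}$, the lemma follows.
\end{proof}

\begin{lemma}
Separable models are legible, convex analytic models are legible, and countable unions of legible models are legible.
\end{lemma}

\begin{proof}
For a separable model, use constant maps whose values are dense. For a countable union, merge the codebooks. Now let $M$ be convex, analytic and not separable. Take $\pi_t$ and $\tau$ from Lemma 1, and a Borel map $t\mapsto\sigma_t$ from $\{0,1\}^\N$ onto $M$. Define
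\[
P_{j,t}=(1-1/j)\,\sigma_t+(1/j)\,\pi_t\in M,\qquad c_j(x)=P_{j,\tau(x)}.
\]
Since $P_{j,t}\{\tau=t\}\ge\delta/j$, the measure $P_{j,t}$ names itself. Since $d(P_{j,t},\sigma_t)\le1/j$, these measures are dense in $M$.
\end{proof}

We next turn a codebook into a statistical procedure. Enumerate all pairs of positive integers as $(j(k),i(k))$, with $i(k)\le k$. The odd-numbered observations generate the random \emph{list}
\[
Q_k=c_{j(k)}(X_{2i(k)-1}),\qquad k=1,2,\ldots.
\]
If the true measure $P$ names $Q$, then $Q$ almost surely occurs in the list.

Fix refining finite partitions of $\X$ that generate its Borel sets, and let $C_m(x)$ be the cell of $x$ in the $m$th partition. With $0/0=0$, put
\[
A(Q,Q')=\Bigl\{x:\limsup_m\frac{Q(C_m(x))}{(Q+Q')(C_m(x))}>\frac12\Bigr\}.
\]
Membership in this set is a Borel condition on $(Q,Q',x)$. By martingale convergence, $Q-Q'$ gives it mass $d(Q,Q')$. Define the increasing pseudometrics
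\[
\rho_n(R,R')=\max_{k,l\le n}\bigl|R(A(Q_k,Q_l))-R'(A(Q_k,Q_l))\bigr|.
\]
They are jointly Borel in $R$, $R'$ and the first $2n$ observations, and
\begin{equation}\label{eq:rho}
\rho_n\le d,\qquad \rho_n(Q_k,Q_l)=d(Q_k,Q_l)\quad(k,l\le n).
\end{equation}
Let $E_n$ be the empirical measure of $X_2,X_4,\ldots,X_{2n}$, and let $\varepsilon_n=n^{-1/3}$. Conditionally on the list, Hoeffding's inequality bounds the probability that $\rho_n(E_n,P)>\varepsilon_n$ by $2n^2\exp(-2n^{1/3})$. So, almost surely,
\begin{equation}\label{eq:emp}
\rho_n(E_n,P)\le\varepsilon_n\quad\text{for all large }n.
\end{equation}

\begin{proof}[Proof of Theorem 1]
By Lemma 2, $M$ is legible, and this is all we shall use. Fix a witnessing codebook. At sample sizes $2n$ and $2n+1$, output the first $\hat P$ among $Q_1,\ldots,Q_n$ that minimizes $\rho_n(\hat P,E_n)$. For each $k\le n$, (\ref{eq:rho}) gives
\[
d(\hat P,Q_k)=\rho_n(\hat P,Q_k)\le2\rho_n(Q_k,E_n)\le2d(Q_k,P)+2\rho_n(E_n,P).
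\]
By (\ref{eq:emp}), almost surely $\limsup_nd(\hat P_n,P)\le3\inf_kd(Q_k,P)$. Now let
\[
G_m=\{P\in M: P\text{ names some }Q\text{ with }d(P,Q)<1/m\},\qquad G=\bigcap_mG_m.
\]
Each $G_m$ is open in $M$. The set $G$ contains every member of $M$ that names itself, so it is dense. For $P\in G$, almost surely $\inf_kd(Q_k,P)=0$.
\end{proof}

\section{Testing: Which Equivalences Survive}

\begin{theorem}
Let $H_0$ and $H_1$ be disjoint legible models $($for instance, countable unions of convex analytic sets$)$, and suppose that $H_0\cup H_1$ is a Baire space. Then the following are equivalent:
\begin{enumerate}
\item The hypotheses are nowhere intertwined.
\item Some test is densely consistent in each hypothesis and almost everywhere consistent.
\item Some test is densely consistent in each hypothesis and comeagerly consistent.
\end{enumerate}
Moreover, the hypotheses are everywhere intertwined iff no test is both densely consistent in each hypothesis and nonmeagerly consistent.
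\end{theorem}

This reproduces Theorems 2 and 3 of Lin (2026), with one omission. In his setting, nowhere-intertwinedness also secures almost everywhere consistency in \emph{each} hypothesis, and he concludes that one need never settle for the lower standards. That upgrade is no longer available.

\begin{theorem}
On $\X=[0,1]$, let $H_0$ consist of the measures singular to Lebesgue measure, and let $H_1$ be its complement. These hypotheses are convex, Borel and nowhere intertwined, so the three conditions of Theorem 2 hold. Yet every test that is densely consistent in $H_1$ satisfies
\[
\limsup_nP^n\{\varphi_n=1\}=1
\]
for all $P$ in a comeager subset of the complete space $H_0$.
\end{theorem}

Theorem 2 rests on the following construction.

\begin{lemma}[The Arbitration Lemma]
For any disjoint legible $H_0,H_1$, some test is densely consistent in each hypothesis and is consistent on a dense open subset of $\inter H_0\cup\inter H_1$.
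\end{lemma}

\begin{proof}
Merge witnessing codebooks for $H_0$ and $H_1$, and form the list of Section 3. Each $Q_k$ has a known label $\ell_k\in\{0,1\}$, recording which codebook produced it, and $Q_k\in H_{\ell_k}$. Let $P$ be the true measure, and put $\rho=\sup_n\rho_n$.

\step{Step 1: sound claims agree.} A \emph{claim} is a pair $(k,r)$ with $r\ge0$ rational. Its label is $\ell_k$. Call it \emph{sound} iff
\begin{itemize}
\item[(a)] $\rho(P,Q_k)\le r$, and
\item[(b)] $d(Q_k,Q_l)>2r$ whenever $\ell_l\ne\ell_k$.
\end{itemize}
If $(k,r)$ and $(l,r')$ are sound and $r'\le r$, then $d(Q_k,Q_l)=\rho(Q_k,Q_l)\le2r$ by (\ref{eq:rho}) and (a). So $\ell_k=\ell_l$ by (b).

\step{Step 2: find a sound claim.} Say that $(k,r)$ \emph{stands} at stage $n$ iff $k\le n$, $\rho_n(E_n,Q_k)\le r+\varepsilon_n$, and (b) holds for all $l\le n$. Fix an enumeration of the claims. At sample sizes $2n$ and $2n+1$, output the label of the first standing claim among the first $n$ claims, or \texttt{?} if there is none. This is a Borel test.

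Assume (\ref{eq:emp}). A sound claim stands at all large stages. A claim violating (b) fails to stand at all large stages. So does a claim violating (a): for some $\eta>0$ and all large $n$ we have $\rho_n(P,Q_k)>r+\eta$, whence $\rho_n(E_n,Q_k)>r+\eta-\varepsilon_n>r+\varepsilon_n$. Therefore, if there are sound claims, the output converges to their common label.

\step{Step 3: locate the successes.} If $P\in H_i$ names itself, then almost surely $P=Q_k$ for some $k$, and $(k,0)$ is sound with label $i$. This gives dense consistency in each hypothesis.

Next let $Q\in\inter H_i$ name itself. Choose a rational $r>0$ with $d(Q,H_{1-i})>2r$. The measures $P\in H_0\cup H_1$ that name $Q$ and satisfy $d(P,Q)<r$ form an open neighborhood of $Q$ contained in $H_i$. Under any such $P$, almost surely $Q=Q_k$ for some $k$, and $(k,r)$ is sound with label $i$. The union of these neighborhoods is open and dense in $\inter H_0\cup\inter H_1$.
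\end{proof}

\begin{proof}[Proof of Theorem 2]
First we transfer Lin's impossibility argument. Suppose that the hypotheses are intertwined in $O$ and that $\varphi$ is densely consistent in each. The closed set $W_{i,N}$ of (\ref{eq:W}) misses the successes of $\varphi$ in $H_{1-i}$, which are dense in $O$. So $W_{i,N}\cap O$ is nowhere dense, and the successes of $\varphi$ in $O$ form a meager set.

Nonempty open subsets of a Baire space are nonmeager, so this proves $3\Rightarrow1$. Lemma 3 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. If the hypotheses are everywhere intertwined, take $O=H_0\cup H_1$ above. If they are not, the test of Lemma 3 is consistent on a nonempty open set, which is nonmeager.
\end{proof}

\begin{proof}[Proof of Theorem 3]
With $\lambda$ denoting Lebesgue measure, $H_1=B(\lambda,1)$. This set is Borel, open and dense, and both hypotheses are convex. For integers $N,m\ge1$, consider the closed set
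\[
F=\{P:P^n\{\varphi_n=1\}\le1-1/m\text{ for all }n\ge N\}.
\]
It suffices to show that $F\cap H_0$ has empty interior in $H_0$. Suppose instead that $B(P_0,r)\cap H_0\subseteq F$ for some $P_0\in H_0$ and $r>0$.

Let $P\in B(P_0,r)\cap H_1$. Write $P=S+aR$, where $S$ is singular and $R$ is an absolutely continuous probability measure. Let $R_k$ be the empirical measure of $k$ independent draws from $R$, and put $P'=S+aR_k\in H_0$. Recall that $d(P,P_0)=1-(P\wedge P_0)(\X)$. Since $P\wedge P_0=S\wedge P_0\le P'\wedge P_0$, we have $d(P',P_0)<r$. So every realization of $P'$ lies in $F$.

A sample of size $n$ from the random measure $P'$ can be coupled with a sample from $P$ so that they agree unless one of the $k$ draws is selected twice. That event has probability at most $n^2/k$. Hence $P^n\{\varphi_n=1\}\le1-1/m+n^2/k$ for $n\ge N$. Letting $k\to\infty$ gives $P\in F$. So $\varphi$ fails throughout the nonempty open set $B(P_0,r)\cap H_1$, contrary to dense consistency in $H_1$.
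\end{proof}

\section{More on ``Convex'' and ``Comeager''}

In this section $\X=[0,1]$. The first example, in the spirit of Devroye and Gy\"orfi (1990), shows that Theorems 1 and 2 need a structural assumption.

\begin{proposition}
There is a weakly compact model $M$, discrete in total variation, with a partition into two Borel hypotheses for which no test is consistent on all of $M$. No estimator is consistent on all of $M$ either. Both statements hold even for randomized procedures.
\end{proposition}

A discrete space is Baire, any two hypotheses partitioning it are nowhere intertwined, and its only dense subset is the whole space. So here even dense consistency is unachievable.

\begin{proof}
Identify the Cantor set with $\{0,1\}^\N$. For $b\in\{0,1\}^\N$, let $P_b$ make the digits independent, the $j$th being $1$ with probability $(1+b_j)/3$. The model $M=\{P_b\}$ is weakly compact, and distinct members are at distance at least $1/3$. Put $P_b$ in $H_0$ if $b$ has finitely many ones, and in $H_1$ otherwise.

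Let $\varphi$ be consistent on $H_0$. We choose disjoint nonempty finite sets $I_1,I_2,\ldots\subseteq\N$ and sample sizes $n_1<n_2<\cdots$, starting with any $I_1$. Given $I_1,\ldots,I_k$, choose $n_k$ so that $P_b^{n_k}\{\varphi_{n_k}=0\}\ge1-2^{-k}$ for all $b$ supported in $I_1\cup\cdots\cup I_k$. Then choose $I_{k+1}$ with $2^{n_k}|I_{k+1}|^{-1/2}\le2^{-k}$.

Draw $b$ by placing a single one in each $I_m$, uniformly and independently. Then $P_b\in H_1$. The resulting law of $n_k$ observations is a product over the blocks $I_m$ and the remaining coordinates. On $I_m$, its likelihood ratio against the law with no ones is an average of $|I_m|$ independent variables of mean one, each bounded by $2^{n_k}$. For $m>k$, removing the one from $I_m$ therefore changes the law by at most $2^{n_k}|I_m|^{-1/2}\le2^{1-m}$ in total variation. Summing over $m>k$ gives
\[
\mathbb{E}_b\,P_b^{n_k}\{\varphi_{n_k}=0\}\ge1-3\cdot2^{-k}.
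\]
If $\varphi$ were consistent on $H_1$, the left side would tend to zero by dominated convergence. Randomization does not affect this argument. Finally, a consistent estimator would give a consistent test, namely the test that outputs $0$ if $d(\hat P_n,H_0)<1/6$ and $1$ otherwise.
\end{proof}

The exceptional set in Theorem 1 is meager. The next result limits any attempt to make it smaller.

\begin{proposition}
For every estimator on $[0,1]$:
\begin{enumerate}
\item the set of measures at which it is inconsistent is dense in $\Pm([0,1])$;
\item for all $P$ in a weakly comeager set, almost surely $d(\hat P_n,P)=1$ for every $n$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Suppose the estimator is consistent on $B(Q,r)$, and fix $0<a<\min(r,1)$. Given data from any $P$, replace each observation, independently with probability $1-a$, by a draw from $Q$. The new data have law $(1-a)Q+aP\in B(Q,r)$. Applying the estimator to them, we find that the signed measure $(\hat P_n-(1-a)Q)/a$ converges to $P$ in variation norm, in probability. So does its normalized positive part. This randomized estimator contradicts Proposition 1.

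(2) Fix $n$, and enumerate the rationals of $[0,1)$ as $q_1,q_2,\ldots$. For $x\in\X^n$, let $J_{k,m}(x)$ be the longest interval $(q_k,q_k+2^{-l})$, $l\ge1$, whose $\hat P_n(x)$-measure is at most $2^{-k-m}$. The set
\[
Z_x=\X\setminus\bigcap_m\bigcup_kJ_{k,m}(x)
\]
is meager in $\X$ and has full $\hat P_n(x)$-measure. By the Kuratowski--Ulam theorem, the Borel set $Z=\{(x,y):y\in Z_x\}$ is meager in $\X^{n+1}$.

Let $C\subseteq\X^{n+1}$ be closed and nowhere dense, and let $\eta>0$. The set $\{P:P^{n+1}(C)<\eta\}$ is weakly open. It is also weakly dense. Indeed, for a dense set of $(x_1,\ldots,x_m)$, no $(n+1)$-tuple with distinct indices lies in $C$, and the corresponding empirical measure satisfies $P^{n+1}(C)\le(n+1)^2/m$. It follows that $P^{n+1}(Z)=0$ for a weakly comeager set of $P$. For such $P$, Fubini's theorem gives $P(Z_x)=0$, and so $d(\hat P_n(x),P)=1$, for $P^n$-almost every $x$. Now intersect over $n$.
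\end{proof}

So one and the same estimator converges to the truth at almost all measures in one topology, and stays as far from the truth as possible at almost all measures in the other. Anyone who proposes comeager consistency as a minimum qualification must therefore defend a topology as well.

\section{The Exact Reach of Comeager Consistency}

Now consider comeager consistency alone, in \emph{distribution-free} problems, where $H_1=\Pm(\X)\setminus H_0$. In the weak topology this standard is achievable for every Borel hypothesis. The two hypotheses differ by weakly meager sets from disjoint weakly open sets, and those can be consistently distinguished. In total variation there is a limit, and it depends on the data space.

\begin{theorem}
Let $\X$ be an uncountable Polish space. Put $k=4$ if $\X$ is $\sigma$-compact, and $k=3$ otherwise. In distribution-free problems:
\begin{enumerate}
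\item Every $\bDelta^0_k$ hypothesis has a comeagerly consistent test.
\item Some $\bPi^0_k$ hypothesis has no comeagerly consistent test.
\item For finite-precision tests on $\X=[0,1]$, statements 1 and 2 hold with $k=2$.
\end{enumerate}
\end{theorem}

\begin{remark*}
Part 2 assumes nothing about dense consistency, and its proof does not use vacillation. It uses the standing requirement that tests be Borel. The atoms of a typical measure supply witnesses to existential statements about real numbers, so the typical truth value of a Borel hypothesis can be too complicated for a Borel test to track.
\end{remark*}

We need two lemmas. The first characterizes the standard and is where Theorem 1 enters.

\begin{lemma}
For a distribution-free problem, the following are equivalent:
\begin{enumerate}
\item There is a comeagerly consistent test.
\item Each $H_i$ differs by a meager set from a countable union of closed Borel sets.
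\item There is a nowhere intertwined Borel partition $H_0',H_1'$ of $\Pm(\X)$, possibly with an empty part, such that each $H_i$ differs from $H_i'$ by a meager set.
\end{enumerate}
\end{lemma}

\begin{proof}
For $1\Rightarrow2$, use the sets (\ref{eq:W}).

For $2\Rightarrow3$, arrange the closed sets for both hypotheses in one sequence. Put $P$ in $H_1'$ iff it lies in some set of the sequence and the first such set belongs to the family for $H_1$. Let $H_0'$ be the complement. Discard the two meager differences and the boundaries of all the closed sets. Each remaining $P\in H_i$ lies in the interior of the first set containing it, that set belongs to the family for $H_i$, and the finitely many earlier sets miss a neighborhood of $P$. So $P\in\inter H_i'$. The remaining measures form a comeager, hence dense, set.

For $3\Rightarrow1$, apply Theorem 1 to $\Pm(\X)$, and output $i$ iff $\hat P_n\in H_i'$. This test is consistent on $G\cap H_i\cap\inter H_i'$ for each $i$.
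\end{proof}

\begin{lemma}[The Interior Lemma]
If $F\subseteq\Pm(\X)$ is weakly closed and $s>0$, then $F^s=\{Q:B(Q,s)\subseteq F\}$ is weakly closed. Consequently $\inter F=\bigcup_mF^{1/m}$ is $\bSigma^0_2$.
\end{lemma}

\begin{proof}
Let $Q_n\in F^s$ converge weakly to $Q$, and let $P\in B(Q,s)$. Write $P\wedge Q=fQ$ with $0\le f\le1$. Then $P=fQ+(1-\int f\,dQ)R$ for some $R\in\Pm(\X)$, and $1-\int f\,dQ<s$. Let $g:\X\to[0,1]$ be continuous with $1-\int g\,dQ<s$. For large $n$,
\[
gQ_n+\Bigl(1-\int g\,dQ_n\Bigr)R\ \in\ B(Q_n,s)\subseteq F.
\]
So the weak limit $gQ+(1-\int g\,dQ)R$ lies in $F$. Letting $g\to f$ in $L^1(Q)$ gives $P\in F$.
\end{proof}

\begin{proof}[Proof of Theorem 4]
\step{Part 1.} Call a set \emph{tame} iff it differs by a meager set from a closed Borel set. By Lemma 4, it suffices to show that every $\bPi^0_{k-1}$ set is tame.

Let $E=\bigcup_lF_l$, with each $F_l$ weakly closed. Then $E$ differs by a meager set from the open set $U=\bigcup_l\inter F_l$, which is $\bSigma^0_2$ by Lemma 5. Taking complements, every $\bPi^0_2$ set is tame. This settles the case $k=3$.

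Suppose now that $\X$ is an increasing union of compact sets $K_m$. The measures concentrated on some $K_m$ are dense in $\Pm(\X)$, and each $\Pm(K_m)$ is weakly compact. So $U$ has a dense subset that is a countable union of weakly compact sets $C_j$. Each $d(\cdot,C_j)$ is weakly lower semicontinuous, being the infimum over a compact set of a jointly lower semicontinuous function. Hence the closure $\overline U=\{P:\inf_jd(P,C_j)=0\}$ is Borel. It differs from $U$ by a nowhere dense set, so $E$ itself is tame. Countable intersections of tame sets are tame, so every $\bPi^0_3$ set is tame.

\step{Part 2, Step 1: define the hypothesis.} If $k=4$, let $Y\subseteq\X$ be a copy of the Cantor set. If $k=3$, let $Y$ be a closed copy of $\N^\N$, which exists by Hurewicz's theorem. Recall that the $\bSigma^1_2$ sets are those of the form $\{x:\exists u\,\forall v\ (x,u,v)\in S\}$, with $S$ Borel and $u,v$ ranging over Polish spaces, and that this class is not closed under complements in $Y$. So there is a set
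\[
A=\{x\in Y:\forall y\in Y\ \exists z\in Y\ (x,y,z)\in R\}
\]
that is not $\bSigma^1_2$. Analytic sets are projections of closed sets along $\N^\N$, and $\N^\N$ embeds as a $G_\delta$ in the Cantor set. We may therefore take $R\subseteq Y^3$ closed if $k=3$, and $G_\delta$ if $k=4$. Put $P\in H_0$ iff
\begin{quote}
for all $x,y\in Y$ with $P\{x\}\ge2/3$ and $P\{y\}>0$, there is $z\in Y$ with $P\{z\}>0$ and $(x,y,z)\in R$.
\end{quote}

\step{Step 2: $H_0$ is $\bPi^0_k$.} For closed $C\subseteq Y$ and $\delta>0$, let
\[
L(C,\delta)=\{P:P(C)<2\delta\}\cap\{P:P\{x\}\ge\delta\text{ for some }x\in C\}.
\]
For $P\in L(C,\delta)$ the point $x$ is unique; call it $a(P)$. Suppose that $P_n\to P$ weakly and $P_n\{x_n\}\ge\delta$ with $x_n\in C$. By tightness the $x_n$ lie in a compact set, and every cluster point $x$ has $P\{x\}\ge\delta$. Hence $L(C,\delta)$ is the intersection of a weakly open set with a weakly closed set, and $a$ is weakly continuous on it.

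Let $(L_j,a_j)_{j\ge1}$ enumerate these pairs, for rational $\delta$ and for $C$ the closure of a member of a countable base of $Y$. Every atom of $P$ in $Y$ equals $a_j(P)$ for some $j$. Let $(L_0,a_0)$ correspond to $C=Y$ and $\delta=2/3$. Then
\[
H_0=\bigcap_j\Bigl[(L_0\cap L_j)^c\cup\bigcup_l\{P\in L_0\cap L_j\cap L_l:(a_0(P),a_j(P),a_l(P))\in R\}\Bigr].
\]
The sets in braces are $\bSigma^0_2$ if $R$ is closed, and $\bPi^0_2$ if $R$ is $G_\delta$. In both cases the bracket is $\bSigma^0_{k-1}$, as required.

\step{Step 3: the typical truth value.} For $x\in Y$, consider the nonempty open set $O_x=\{P:P\{x\}>2/3\}$. If $x\notin A$, choose $y$ for which no $z$ has $(x,y,z)\in R$. The measures in $O_x$ with an atom at $y$ form a dense open subset of $O_x$ contained in $H_1$.

If $x\in A$, choose $z(y)$ with $(x,y,z(y))\in R$ for each $y\in Y$, and put
\[
D_m=\{P\in O_x:P\{z(y)\}>0\text{ for every }y\in Y\text{ with }P\{y\}\ge1/m\}.
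\]
This set is open, because $P$ has finitely many atoms of mass at least $1/m$ and its other point masses are bounded away from $1/m$. It is also dense in $O_x$. Given $P\in O_x$, take a discrete probability measure $S$ that charges $z(y)$ for each of the countably many atoms $y\in Y$ of $P$. For $0<\eta<1/m$, every atom of $(1-\eta)P+\eta S$ with mass at least $1/m$ is an atom of $P$. So this mixture lies in $D_m$ for all small $\eta$. Finally, $\bigcap_mD_m\subseteq H_0$. Thus $H_0$ is comeager in $O_x$ if $x\in A$, and $H_1$ is comeager in $O_x$ otherwise.

\step{Step 4: no test tracks it.} Suppose $\varphi$ is comeagerly consistent, and take $W_{0,N}$ from (\ref{eq:W}). Then, for $x\in Y$,
\[
x\in A\iff\exists Q,m,N\ \Bigl[Q\{x\}>\tfrac23\ \text{ and }\ \forall P\ \bigl(d(P,Q)<\tfrac1m\Rightarrow P\in W_{0,N}\bigr)\Bigr].
\]
Indeed, if $x\in A$, the closed sets $W_{0,N}$ cover a comeager subset of $O_x$, so one of them has an interior point in $O_x$. If $x\notin A$, they all miss a dense subset of $O_x$. The condition following the quantifiers is Borel, and $P,Q$ range over a space that is Polish in the weak topology. So $A$ is $\bSigma^1_2$, a contradiction.

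\step{Part 3.} If both hypotheses are $\bSigma^0_2$, a finite-precision test is consistent everywhere (Boeken, Skapinakis, Genin \& Mooij 2026, Theorem 3). For the lower bound, let $H_0=\{P:P(\mathbb{Q})\le1/2\}$. It is $\bPi^0_2$, since its complement is the union of the weakly closed sets $\{P:P(S)\ge1/2+1/m\}$ over $m$ and finite $S\subseteq\mathbb{Q}$. Suppose a finite-precision test is comeagerly consistent. By the Portmanteau theorem, the sets
\[
F_N=\{P:P^n\{\varphi_n=1\}\le1/2\text{ for all }n\ge N\}
\]
are weakly closed. By Lemma 5 and the weak compactness of $\Pm([0,1])$, the sets
\[
T_{N,m}=\{x\in[0,1]:Q\{x\}\ge2/3\text{ for some }Q\in F_N^{1/m}\}
\]
are closed. If $x$ is irrational, then $\{P:P\{x\}>2/3\}$ is an open subset of $H_0$. By the Baire category theorem, some $F_N$ has an interior point there, so $x$ lies in some $T_{N,m}$. If a rational $x$ lay in $T_{N,m}$, with witness $Q$, the test would fail throughout the nonempty open set $B(Q,1/m)\cap H_1$. So the irrationals of $[0,1]$ are a countable union of closed sets, which is false.
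\end{proof}

The hypotheses in Part 3 are convex, Borel and nowhere intertwined. So the tests of Theorem 2 cannot in general be taken to have finite precision.

\section*{References}

\begin{description}
\item Barron, A. R., Gy\"orfi, L., \& van der Meulen, E. C. (1992) Distribution Estimation Consistent in Total Variation and in Two Types of Information Divergence. \emph{IEEE Transactions on Information Theory} 38(5): 1437--1454.

\item Ben-David, S., Bie, A., Kamath, G., \& Lechner, T. (2023) Distribution Learnability and Robustness. \emph{Advances in Neural Information Processing Systems} 36.

\item Blum, L., \& Blum, M. (1975) Toward a Mathematical Theory of Inductive Inference. \emph{Information and Control} 28(2): 125--155.

\item Boeken, P., Forr\'e, P., \& Mooij, J. M. (2026) Are Bayesian Networks Typically Faithful? arXiv:2410.16004.

\item Boeken, P., Skapinakis, E., Genin, K., \& Mooij, J. M. (2026) Topological Criteria for Hypothesis Testing with Finite-Precision Measurements. arXiv:2601.13946.

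\item Burgess, J. P., \& Mauldin, R. D. (1981) Conditional Distributions and Orthogonal Measures. \emph{Annals of Probability} 9(5): 902--906.

\item Dembo, A., \& Peres, Y. (1994) A Topological Criterion for Hypothesis Testing. \emph{Annals of Statistics} 22(1): 106--117.

\item Devroye, L., \& Gy\"orfi, L. (1990) No Empirical Probability Measure Can Converge in the Total Variation Sense for All Distributions. \emph{Annals of Statistics} 18(3): 1496--1499.

\item Genin, K., \& Kelly, K. T. (2017) The Topology of Statistical Verifiability. \emph{Electronic Proceedings in Theoretical Computer Science} 251: 236--250.

\item Kechris, A. S. (1995) \emph{Classical Descriptive Set Theory}. New York: Springer.

\item Lin, H. (2026) Meager Success: A Theory of the Unlearnable for Hypothesis Testing. arXiv preprint, July 2026.

\item Lin, H., \& Zhang, J. (2020) On Learning Causal Structures from Non-Experimental Data without Any Faithfulness Assumption. \emph{Proceedings of Machine Learning Research} 117: 554--582.

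\item Sutherland, D. J. (2026) Conditional Independence Is Not (Quite) Pointwise Testable. arXiv:2609.24221.

\item Yatracos, Y. G. (1985) Rates of Convergence of Minimum Distance Estimators and Kolmogorov's Entropy. \emph{Annals of Statistics} 13(2): 768--774.
\end{description}

\end{document}
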